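\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vh}{\hat v}

\title{Horizon-Free Online Policy Improvement without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online search is often used to improve a base policy, but pruning and errors in the leaf evaluation can make the result worse than that policy. Issakkimuthu, Fern and Tadepalli bounded the loss by $2\epsilon\gamma^h/(1-\gamma)$ for monotonic pruning, where $\epsilon$ is the leaf error, $h$ the search depth and $\gamma$ the discount factor. We remove both the factor $1/(1-\gamma)$ and the monotonicity assumption. Their bound is tight for greedy action selection, so we keep the search trees and change how they are acted on. Our rule replaces its current plan only when a new plan wins by a margin, which it calibrates online without knowing $\epsilon$. It loses at most $2\epsilon\gamma^h$, and the constant $2$ is optimal. We also bound how much of the improvement available in later trees is given up, and we prove that the resulting trade-off between safety and improvement is optimal up to constant factors.
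\end{abstract}

\section{Introduction}

A learned or hand-written policy is cheap to run, and the time left over at each decision can be spent on lookahead search. One hopes that the search improves on this base policy. At the least, it should not do much worse.

Issakkimuthu, Fern and Tadepalli \cite{ift} studied this question through \emph{choice functions}, which specify the actions expanded at each node of a search tree. Suppose that the base policy's action is always expanded, that the pruning satisfies a monotonicity condition, and that all leaves have depth at least $h$ and are evaluated to within $\epsilon$. Their main theorem says that acting greedily then loses at most $2\epsilon\gamma^h/(1-\gamma)$ relative to the base policy. This leaves two problems. Adaptive and randomized searches are rarely monotonic. Also, the error $2\epsilon\gamma^h$ of a single comparison is multiplied by the effective horizon, which is large in most applications.

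Our goal is to solve both problems without knowledge of $\epsilon$, since the error of a learned evaluation function is seldom known. Safety alone could be had by ignoring the search, so we ask for improvement as well. At every step, the agent should do nearly as well as the best plan in its current tree. The key observation is that an agent which remembers its plan can re-evaluate that plan at a greater depth. Any drop in the estimate is evidence about $\epsilon$, and can be used to set a margin for changing plans.

Our main contribution is a rule of this kind with loss at most $2\epsilon\gamma^h$, for trees that may be non-monotonic, randomized and dependent on the whole past. With exact leaf values and monotonic pruning it coincides with greedy search. We then determine the price of this safety. Let $N=1/(1-\gamma^h)$, and measure values in units of $\epsilon\gamma^h$. If the loss is at most $\alpha$, the least achievable shortfall from the best plan in the current tree is of order $N/\alpha$ on the worst history (for $\alpha\le\sqrt N$). It is of order $\sqrt N/\alpha$ on average (for $\alpha\le N^{1/4}$). In deterministic problems, loss and shortfall can both be held to a constant.

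\section{Related Work}

Policy rollout \cite{tesauro} is safe when its value estimates are exact. With approximate values, greedy selection incurs the classical factor $1/(1-\gamma)$ \cite{singhyee}, which the bound of \cite{ift} inherits. That paper also treats time-varying choice functions, provided that they are monotonic, nested, and have the same leaves. Scherrer \cite{scherrer} and Scherrer and Lesner \cite{scherrerlesner} showed that non-stationary policies of period $h$ replace $1/(1-\gamma)$ by $1/(1-\gamma^h)$. In our setting their idea amounts to executing each plan to its end before searching again, which loses at most $2\epsilon\gamma^h/(1-\gamma^h)$. This is the best earlier bound we know for a search that continues indefinitely and is not told $\epsilon$.

Keeping an incumbent plan is an old idea. It underlies fortified rollout \cite{btw}, suboptimal model predictive control \cite{scokaert} and the interruption of options \cite{sutton}. Recent examples include the tree search of Lu et al.\ \cite{lu}, whose improvement guarantee assumes deterministic dynamics and exact values, and the receding-horizon planner of Kungurtsev \cite{kungurtsev}. Requiring a margin before switching is also familiar, from hysteresis in adaptive control \cite{morse} and from regularized interruption and deliberation costs for options \cite{mann,harb}. When error bounds are available, they can be used to restrict departures from a baseline \cite{laroche,zhu}. In particular, if $\epsilon$ is known, a fixed margin of $2\epsilon\gamma^h$ makes every switch a true improvement. Our contribution concerns unknown $\epsilon$: the calibration of the margin, its analysis, and the matching lower bounds.

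The second of our two rules keeps a running account of gains and losses. This is in the spirit of safe opponent exploitation \cite{ganzfried} and conservative bandits \cite{wu}, and the account itself is Page's cumulative sum \cite{page}.

\section{Problem Setup}
\label{sec:setup}

We consider a finite MDP $\langle S,A,P,R\rangle$ with discount factor $\gamma\in(0,1)$. The base policy $\pi:S\to A$ has value function $V^\pi$, and the leaf evaluation function $u:S\to\mathbb R$ satisfies $\lVert u-V^\pi\rVert_\infty\le\epsilon$. As in the analysis of \cite{ift}, search uses the exact model.

\medskip\noindent{\bf Choice Functions.} We use the definitions of \cite{ift}. A choice function $\psi$ assigns a set $\psi(p;s)\subseteq A$ to each state-action path $p;s$ that ends in a state $s$. The tree $T^\psi(s)$ has root $s$ and expands exactly these actions, with all of their possible successors. A node with an empty set is a leaf, and all trees are finite. We write $V^\psi_f(s)$ for the expectimax value of $T^\psi(s)$ when its leaves are evaluated by $f$. The greedy policy $\Pi^\psi_u$ takes a maximizing root action under $u$.

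The function $\psi$ is \emph{$\pi$-consistent} if it allows the action of $\pi$ at every non-leaf node. It is \emph{monotonic} if deleting the first state-action pair of a path never removes an action from that path's set. Its \emph{min-horizon} is the least depth of a leaf. Fix $h\ge1$ and write
\[
\eta=\epsilon\gamma^h,\qquad N=\frac1{1-\gamma^h}.
\]
Theorem 1 of \cite{ift} states that $V^\pi-V^{\Pi^\psi_u}\le 2\eta/(1-\gamma)$ if $\psi$ is $\pi$-consistent and monotonic with min-horizon $h$.

We allow a different choice function $\psi_t$ at each step $t=0,1,\dots$, chosen at random and depending on the past in any way. We call the search \emph{admissible} if every $\psi_t$ is $\pi$-consistent with min-horizon at least $h$. Let $\F_t$ contain everything up to and including the construction of the tree at the current state $s_t$.

\medskip\noindent{\bf Loss and Shortfall.} For a given rule for selecting the actions $a_t$, define
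\[
W_t=\E\Big[\sum_{k\ge0}\gamma^kR(s_{t+k},a_{t+k})\,\Big|\,\F_t\Big],\qquad U_t=V^{\psi_t}_{V^\pi}(s_t).
\]
Thus $W_t$ is what the rule earns from step $t$ on, and $U_t$ is what the current tree would secure if its leaf values were exact. The \emph{loss} at step $t$ is $V^\pi(s_t)-W_t$ and the \emph{shortfall} is $U_t-W_t$. The shortfall is never smaller than the loss. A rule that stops searching and follows $\pi$ has no loss, but its shortfall can be arbitrarily large even when $\epsilon=0$. For greedy search with a monotonic choice function, Lemma 3 and Proposition 2 of \cite{ift} bound the shortfall by $2\eta/(1-\gamma)$.

\medskip\noindent{\bf Counter-example.} No sharper analysis of greedy search can remove the horizon. Let $\pi$ walk along a chain $y_0\to y_1\to\dots\to y_h$ with zero rewards, where $y_h$ is absorbing. A second action at $y_0$ stays there and has reward $-\delta$, with $0<\delta<2\eta$. Let $u(y_h)=-\epsilon$ and $u=\epsilon$ elsewhere, and expand all actions to depth $h$. At $y_0$, leaving scores $-\eta$, while waiting once and then leaving scores $\eta-\delta$. Greedy search therefore waits forever and loses $\delta/(1-\gamma)$, which approaches $2\eta/(1-\gamma)$.

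The mistake is visible after one step, however. The rest of the first plan says to leave, and is valued at $\epsilon\gamma^{h-1}$. The new tree follows the same course one step further and values it at $-\epsilon\gamma^h$. The rule of the next section uses this discrepancy.

\section{The Margin Rule}

\subsection{Plans}

A \emph{plan} $\rho$ at $s$ is a finite tree rooted at $s$ with exactly one action at each non-leaf node. A single leaf is a plan. Let $d(\rho)$ be the least depth of a leaf, and let $\rho|s'$ be the subplan at the child $s'$ of the root. The value $v_f(\rho)$ is $f(s)$ if $\rho$ is a leaf. If $\rho$ has root action $a$, then
\begin{equation}\label{eq:bellman}
v_f(\rho)=R(s,a)+\gamma\sum_{s'}P_{ss'}(a)\,v_f(\rho|s').
\end{equation}
We call $\vh=v_u$ the \emph{estimate} and $v=v_{V^\pi}$ the \emph{true value}. The true value is the expected return of executing the plan and then following $\pi$.

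The \emph{padded} plan $\rho^+$ extends every leaf of depth less than $h$ by following $\pi$ down to depth $h$. It has $d(\rho^+)\ge h$ and $v(\rho^+)=v(\rho)$. The \emph{greedy plan} $\rho_t^*$ takes a maximizing action under $u$ at each node of $T^{\psi_t}(s_t)$ that it reaches. Its estimate is $b_t=\vh(\rho^*_t)=V^{\psi_t}_u(s_t)$.

\subsection{Acting on Plans}

The rule has one parameter $\kappa\ge1$. It stores a plan, a counter that bounds the plan's depth from below, and a guess $c_t$ for $\epsilon$. We write $(\rho_t,\ell_t)$ for the plan and counter inherited at step $t$, and $(\rho'_t,\ell'_t)$ for those acted on. Define
\[
\nu(\ell)=\gamma^\ell+\gamma^h\quad(\ell\ge1),\qquad \nu(0)=\min\{1+\gamma^h,\ \kappa(1-\gamma^h)\}.
\]
At step $0$, set $(\rho'_0,\ell'_0)=(\rho^*_0,h)$ and $c_0=0$, and go to item 3. At each step $t\ge1$, do the following.
\begin{enumerate}
\item \emph{Calibrate.} Compute $w_t=\vh(\rho_t)$ and $x_t=\vh(\rho_t^+)$, and set
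\[
c_t=\max\{c_{t-1},\ (w_t-x_t)/\nu(\ell_t)\}.
\]
\item \emph{Select.} Set
\[
(\rho'_t,\ell'_t)=\begin{cases}
(\rho^*_t,h)&\text{if } b_t\ge x_t+2c_t\gamma^h\quad\text{(\emph{switch})},\\
(\rho^+_t,h)&\text{otherwise, if }\ell_t=0\quad\text{(\emph{renew})},\\
(\rho_t,\ell_t)&\text{otherwise}\quad\text{(\emph{keep})}.
\end{cases}
\]
\item \emph{Act.} Execute the root action of $\rho'_t$, and set $\rho_{t+1}=\rho'_t|s_{t+1}$ and $\ell_{t+1}=\ell'_t-1$.
\end{enumerate}
By induction, $d(\rho_t)\ge\ell_t\ge0$ and $d(\rho'_t)\ge\ell'_t\ge1$, so the root action exists.

The only extra work is to evaluate $\rho_t$ and $\rho_t^+$, which have no action branching. For a fixed monotonic choice function, both already lie inside the current tree. In the counter-example, the rule finds $c_1\ge\epsilon$, declines to wait again, and loses only $\delta$.

\section{Performance Guarantee}

We can now state the main result. Statements about step $t$ hold after every history, that is, with probability one.

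\begin{theorem}\label{thm:main}
For any MDP, discount factor, base policy and admissible search, if $\lVert u-V^\pi\rVert_\infty\le\epsilon$, then the margin rule with parameter $\kappa\ge1$ satisfies the following.
\begin{enumerate}
\item[(a)] From every start state, $V^\pi(s_0)-W_0\le U_0-W_0\le(1+\kappa)\,\eta$.
\item[(b)] At every step, $V^\pi(s_t)-W_t\le(5+\kappa)\,\eta$.
\item[(c)] At every step, $U_t-W_t\le\max\{5+\kappa,\ 2+4N/\kappa\}\,\eta$.
\item[(d)] If $\epsilon=0$ and every $\psi_t$ equals the same monotonic $\psi$, the rule acts as $\Pi^\psi_u$.
\end{enumerate}
\end{theorem}

No relation is required between the trees at different steps, or between different levels of one tree. Two choices of $\kappa$ are of particular interest.

\begin{corollary}\label{cor:main}
With $\kappa=1$, the value $V'$ of the margin rule satisfies
\[
V^\pi(s)-V'(s)\le2\epsilon\gamma^h\qquad\text{for all }s\in S.
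\]
With $\kappa=2\sqrt N$, its shortfall at every step is at most $(5+2\sqrt N)\,\epsilon\gamma^h$.
\end{corollary}

The first bound is that of \cite{ift} multiplied by $1-\gamma$, and it holds under weaker assumptions on the search. The second replaces the factor $1/(1-\gamma)$ in the shortfall of greedy search by one of order $1/\sqrt{1-\gamma^h}$.

\subsection{Proof of Theorem \ref{thm:main}}

The idea is that the guess does not have to be accurate. While it is below $\epsilon$, the calibration ensures that a pessimistic estimate of the stored plan never falls when the plan is replaced. Once it reaches $\epsilon$, the margin ensures that the true value never falls. We therefore pay for the evaluation error once, and not at each step. Proofs omitted from this section are in the appendix.

The first two lemmas bound the estimates and the guess.

\begin{lemma}\label{lem:basic}
If $d(\rho)\ge\ell$, then $|\vh(\rho)-v(\rho)|\le\epsilon\gamma^\ell$. Moreover, $V^\pi(s_t)\le U_t\le b_t+\eta$.
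\end{lemma}

\begin{lemma}\label{lem:guess}
For all $t$, $c_t\le\lambda\epsilon$, where $\lambda=\max\{1,\ (1+\gamma^h)N/\kappa\}$.
\end{lemma}

Define the \emph{pessimistic estimate} $L(\rho,\ell)=\vh(\rho)-\kappa\epsilon\gamma^\ell$. It is used only in the analysis. By Lemma~\ref{lem:basic}, $L(\rho,\ell)\le v(\rho)$ whenever $d(\rho)\ge\ell$. For $t\ge1$, let $\sigma_t=\max\{0,\ b_t-x_t-2c_t\gamma^h\}$ be the amount by which the greedy plan clears the margin. The next lemma is the central step.

\begin{lemma}\label{lem:dichotomy}
Let $t\ge1$. If $c_t<\epsilon$, then $L(\rho'_t,\ell'_t)\ge L(\rho_t,\ell_t)+\sigma_t$. If $c_t\ge\epsilon$, then $v(\rho'_t)\ge v(\rho_t)+\sigma_t$.
\end{lemma}
\begin{proof}
Suppose $c_t<\epsilon$. Calibration gives $x_t\ge w_t-c_t\nu(\ell_t)$, and $\nu(\ell)\le\gamma^\ell+\gamma^h$ for every $\ell$. At a switch,
\[
b_t=x_t+2c_t\gamma^h+\sigma_t\ \ge\ w_t-c_t(\gamma^{\ell_t}-\gamma^h)+\sigma_t\ \ge\ w_t-\kappa\epsilon(\gamma^{\ell_t}-\gamma^h)+\sigma_t ,
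\]
which is the claim. At a renewal, $\sigma_t=0$ and $x_t\ge w_t-c_t\nu(0)\ge w_t-\kappa\epsilon(1-\gamma^h)$, which is again the claim. Keeping the plan changes nothing.

Suppose $c_t\ge\epsilon$. At a switch, Lemma~\ref{lem:basic} gives
\[
v(\rho^*_t)\ge b_t-\eta\ge x_t+\eta+\sigma_t\ge v(\rho_t^+)+\sigma_t=v(\rho_t)+\sigma_t .
\]
Renewing or keeping leaves the true value unchanged.
\end{proof}

We join the two cases in a single potential. Let $\Phi_t=L(\rho'_t,\ell'_t)$ if $c_t<\epsilon$, and $\Phi_t=v(\rho'_t)$ otherwise. In both cases $\Phi_t\ge L(\rho'_t,\ell'_t)$.

\begin{proposition}\label{prop:potential}
For all $t$, $\ W_t\ge\Phi_t+\E\big[\sum_{k\ge1}\gamma^k\sigma_{t+k}\mid\F_t\big]\ge\Phi_t$.
\end{proposition}
\begin{proof}
We claim that
\begin{equation}\label{eq:step}
\Phi_t\le R(s_t,a_t)+\gamma\,\E[\Phi_{t+1}-\sigma_{t+1}\mid\F_t].
\end{equation}
If $c_t\ge\epsilon$, then $c_{t+1}\ge\epsilon$, so $\Phi_{t+1}-\sigma_{t+1}\ge v(\rho_{t+1})$ by Lemma~\ref{lem:dichotomy}. The claim follows from \eqref{eq:bellman}.

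If $c_t<\epsilon$, then both cases of Lemma~\ref{lem:dichotomy} give $\Phi_{t+1}-\sigma_{t+1}\ge L(\rho_{t+1},\ell_{t+1})$. Since $\ell_{t+1}=\ell'_t-1$, equation \eqref{eq:bellman} gives
\[
L(\rho'_t,\ell'_t)=R(s_t,a_t)+\gamma\,\E[L(\rho_{t+1},\ell_{t+1})\mid\F_t],
\]
and the claim follows again. The potential is bounded, so iterating \eqref{eq:step} proves the proposition.
\end{proof}

Proposition~\ref{prop:potential} also shows that gains accumulate: every surplus over the margin is added to the guaranteed return. One more lemma is needed for the steps after the first.

\begin{lemma}\label{lem:later}
For all $t$:
\[
\text{(i) } v(\rho'_t)\ge U_t-2\eta-2c_t\gamma^h,\qquad
\text{(ii) } v(\rho'_t)\ge V^\pi(s_t)-2\epsilon,\qquad
\text{(iii) } W_t\ge v(\rho'_t)-(1+\kappa)\eta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Proposition~\ref{prop:potential} and Lemma~\ref{lem:basic} give
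\[
W_0\ge L(\rho^*_0,h)=b_0-\kappa\eta\ge U_0-(1+\kappa)\eta,\qquad U_0\ge V^\pi(s_0).
\]

(b) and (c). If $c_t<\epsilon$, parts (i) and (iii) of Lemma~\ref{lem:later} give $U_t-W_t\le(5+\kappa)\eta$, which proves both statements. If $c_t\ge\epsilon$, then $W_t\ge v(\rho'_t)$ by Proposition~\ref{prop:potential}. Lemmas~\ref{lem:guess} and \ref{lem:later} then give
\[
U_t-W_t\le(2+2\lambda)\eta,\qquad V^\pi(s_t)-W_t\le2\epsilon .
\]
The first inequality proves (c), since $\lambda\le\max\{1,2N/\kappa\}$. If $\gamma^h\le1/3$, then $\lambda\le2$, and the first inequality bounds the loss by $6\eta$. If $\gamma^h>1/3$, the second does. This proves (b).

(d) Here $c_t=0$ and $\vh=v$. Suppose that $\rho'_{t-1}=\rho^*_{t-1}$. By monotonicity, every action of its subplan $\rho_t$ is allowed in $T^\psi(s_t)$. By $\pi$-consistency, we can extend $\rho_t$ along $\pi$ to the leaves of that tree, and this preserves its value. Hence $b_t\ge x_t$ and the rule switches. By induction it always executes a greedy action.
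\end{proof}

\subsection{Typical Histories}

The margin rule reacts to a single large drop in the estimate, although in a stochastic MDP such drops may cancel over time. Accumulating them gives a smaller shortfall on typical histories, at the price of larger constants.

The \emph{ledger rule} divides time into periods of $m$ steps, where $m$ is the least positive integer with $\gamma^m\le1/2$. At the first step $t_0$ of a period, it adopts whichever of $\rho^*_{t_0}$ and $\rho_{t_0}^+$ has the larger estimate, with counter $h$, and sets $Z_{t_0}=c_{t_0}=0$. Here $\rho_0$ is a single leaf. At each other step, it selects and acts as the margin rule does, with $c_{t-1}$ in place of $c_t$. It then sets
\[
\Delta_t=\vh(\rho_t)-\vh(\rho'_t),\qquad
Z_t=\max\{0,\ Z_{t-1}+\gamma^{t-t_0}\Delta_t\},\qquad
c_t=\max\Big\{c_{t-1},\ \frac{Z_t}{\kappa\gamma^h}\Big\}.
\]

\begin{theorem}\label{thm:ledger}
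Under the assumptions of Theorem~\ref{thm:main}, the ledger rule satisfies $V^\pi(s_0)-W_0\le(2\kappa+12)\eta$. At every step,
\[
\E\big[(U_t-W_t)^+\big]\le\Big(4\kappa+36+\frac{40\sqrt N}{\kappa}\Big)\eta
\qquad\text{and}\qquad
U_t-W_t\le\Big(4\kappa+36+\frac{8N}{\kappa}\Big)\eta .
\]
If the transitions are deterministic, then $U_t-W_t\le(4\kappa+36)\eta$.
\end{theorem}

The proof is in the appendix. With $\kappa=1$, the loss is $O(\eta)$ and the mean shortfall is $O(\eta\sqrt N)$, so both improve on the order of the guarantees for greedy search. With $\kappa=N^{1/4}$, both are $O(\eta N^{1/4})$.

\section{Lower Bounds}

We now show that these trade-offs cannot be improved, even when nothing is pruned. A \emph{local rule} knows $\gamma$ and $h$, and at each step it sees the full depth-$h$ tree at the current state. That is, it sees the states at depth at most $h$, the values of $u$ and $\pi$ there, and the rewards and transition probabilities at depth less than $h$. It may randomize and may remember all that it has seen. For a randomized rule, $W_t$ is conditioned on the states visited so far and the earlier actions. A rule is \emph{memoryless} if its action distribution depends only on the current tree. Greedy search and both of our rules are local when run on full trees.

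In the following definitions, $\epsilon=\lVert u-V^\pi\rVert_\infty$, and each inequality must hold for every MDP, $\pi$, $u$ and start state. A rule is \emph{$\alpha$-safe} if $V^\pi(s_0)-W_0\le\alpha\eta$. It has \emph{worst-case shortfall} $\beta$ if $U_t-W_t\le\beta\eta$ with probability one for all $t$. It has \emph{mean shortfall} $\beta$ if $\E[U_t-W_t]\le\beta\eta$ for all $t$.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$ and $h\ge1$, and consider an $\alpha$-safe local rule.
\begin{enumerate}
\item[(a)] If it has finite mean shortfall, then $\alpha\ge2$. If it is also memoryless, then $\alpha\ge2/(1-\gamma^{h+1})$.
\item[(b)] If it has worst-case shortfall $\beta<\infty$, then $\alpha\beta\ge N/180$.
\item[(c)] If it has mean shortfall $\beta<\infty$, then $\alpha\beta\ge\sqrt N/510$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Part (a) shows that the constant $2$ in Corollary~\ref{cor:main} is optimal, and that a horizon-free bound requires memory. Parts (b) and (c) match Theorems~\ref{thm:main} and \ref{thm:ledger} up to constant factors. Since a rule with shortfall $\beta$ is $\beta$-safe, we obtain the following rates.

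\begin{corollary}
The least worst-case shortfall of a local rule is $\Theta\big((1-\gamma^h)^{-1/2}\big)$, and the least mean shortfall is $\Theta\big((1-\gamma^h)^{-1/4}\big)$. The implied constants are absolute.
\end{corollary}

\section{Summary}

The horizon factor and the monotonicity condition in the guarantee of \cite{ift} can both be removed by acting differently on the same trees. A stored plan and a self-calibrated margin give the optimal loss $2\epsilon\gamma^h$ for every admissible search. We have also determined, up to constants, how much improvement must be given up for a given level of safety. Our results assume exact expectations within each tree. They also concern a single base policy, whereas Corollary 1 of \cite{ift} compares greedy search with every policy consistent with the choice function. Extensions to sampled trees and to several base policies, as well as an empirical study, are left for future work.

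\section*{Appendix}
\subsection*{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The difference $\vh(\rho)-v(\rho)$ is the expectation of $\gamma^k(u-V^\pi)(s')$, where $s'$ is the leaf reached by the plan and $k\ge\ell$ is its depth. This gives the first claim.

By backward induction, $V^{\psi_t}_f(s_t)$ is the maximum of $v_f$ over the plans that lie in $T^{\psi_t}(s_t)$ and end at its leaves. All of these plans have $d\ge h$, so $U_t\le b_t+\eta$. By $\pi$-consistency, one of them follows $\pi$ throughout, so $U_t\ge V^\pi(s_t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:guess}]
The plans $\rho_t$ and $\rho_t^+$ have the same true value, so Lemma~\ref{lem:basic} gives $w_t-x_t\le\epsilon(\gamma^{\ell_t}+\gamma^h)$. Dividing by $\nu(\ell_t)$ gives at most $\epsilon$ if $\ell_t\ge1$, and at most $\lambda\epsilon$ if $\ell_t=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:later}]
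(i) If the rule adopts the greedy plan, then $v(\rho'_t)\ge b_t-\eta$. Otherwise,
\[
v(\rho'_t)=v(\rho_t^+)\ge x_t-\eta>b_t-2c_t\gamma^h-\eta .
\]
In both cases, apply $b_t\ge U_t-\eta$.

(ii) Call a plan \emph{sound} if its subplan at each node, with state $s$ say, has true value at least $V^\pi(s)-2\epsilon$. A subplan of a greedy plan maximizes the estimate within its subtree. Following $\pi$ is allowed in that subtree and has estimate at least $V^\pi(s)-\epsilon$. Hence greedy plans are sound. Passing to a subplan preserves soundness. So does padding, which keeps the true values of old nodes and gives new nodes their value under $V^\pi$. Every $\rho'_t$ is obtained from a greedy plan by these two operations.

(iii) Let $\tau\le t+h$ be the first step after $t$ at which the rule switches or renews. At that step, $\ell'_\tau=h$ and $\vh(\rho'_\tau)\ge x_\tau\ge v(\rho_\tau)-\eta$. Proposition~\ref{prop:potential} gives
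\[
W_\tau\ge L(\rho'_\tau,h)\ge v(\rho_\tau)-(1+\kappa)\eta .
\]
The rule follows $\rho'_t$ until step $\tau$, so \eqref{eq:bellman} gives
\[
W_t-v(\rho'_t)=\E\big[\gamma^{\tau-t}(W_\tau-v(\rho_\tau))\mid\F_t\big]\ge-(1+\kappa)\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ledger}]
By \eqref{eq:bellman}, $R(s_k,a_k)=v(\rho'_k)-\gamma\,\E[v(\rho_{k+1})\mid\F_k]$. Summing over $k$ gives
\begin{equation}\label{eq:gains}
W_t=v(\rho'_t)+\E\Big[\sum_{k>t}\gamma^{k-t}\big(v(\rho'_k)-v(\rho_k)\big)\,\Big|\,\F_t\Big].
\end{equation}

\emph{Step 1: accounting within a period.} Fix a period and number its steps $0,\dots,m-1$, so that $\gamma^t>1/2$ throughout. Put
\[
G_t=\gamma^t\big(v(\rho'_t)-v(\rho_t)\big),\qquad e_t=\gamma^t(\vh-v)(\rho'_t),
\]
and for $t\ge1$ put $\bar e_t=\gamma^t(\vh-v)(\rho_t)$ and $\xi_t=\bar e_t-e_{t-1}$. The counters are at least $h-t$, so $|e_t|,|\bar e_t|\le\eta$. By \eqref{eq:bellman}, $\E[\xi_t\mid\F_{t-1}]=0$. Since $\gamma^t\Delta_t=\bar e_t-e_t-G_t$,
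\begin{equation}\label{eq:ledger}
\sum_{i<t\le j}\gamma^t\Delta_t=e_i-e_j+\sum_{i<t\le j}(\xi_t-G_t)\qquad(0\le i\le j<m).
\end{equation}
We record three facts.
\begin{itemize}
\item $G_0\ge-2\eta$, because $\vh(\rho'_0)\ge\vh(\rho_0^+)$ and both plans have $d\ge h$.
\item For $t\ge1$, $G_t=0$ unless the rule switches. At a switch, $G_t\ge2\gamma^t(c_{t-1}-\epsilon)\gamma^h$, by Lemma~\ref{lem:basic}.
\item Each step raises $Z$ by at most $2\eta$. Indeed, $\Delta_t=0$ if the plan is kept, and otherwise $\gamma^t\Delta_t\le\gamma^t(\vh(\rho_t)-\vh(\rho_t^+))\le2\eta$.
\end{itemize}

\emph{Step 2: the loss.} Fix a step $i$ of the period. Let $\theta$ be the first step $t\ge i$ with $c_t\ge\epsilon$, or $m-1$ if there is none. If $\theta>i$, then $Z_{\theta-1}<\kappa\eta$, and so
\[
\sum_{i<t\le\theta}\gamma^t\Delta_t\le Z_\theta-Z_i\le(\kappa+2)\eta .
\]
If $\theta=i$, the sum is empty. After $\theta$, every $G_t$ is nonnegative. Optional stopping in \eqref{eq:ledger} therefore gives
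\[
\E\Big[\sum_{i<t<m}G_t\,\Big|\,\F_i\Big]\ge-(\kappa+4)\eta .
\]
Including $G_0$, a whole period contributes at least $-(\kappa+6)\eta$ in conditional expectation. The $j$th following period is discounted by $\gamma^{jm}\le2^{-j}$. Hence \eqref{eq:gains} gives
\begin{equation}\label{eq:ledgerloss}
W_i\ge v(\rho'_i)-\gamma^{-i}(2\kappa+10)\eta .
\end{equation}
The proof of Lemma~\ref{lem:later}(i) applies to this rule as well, since $c_{i-1}\le c_i$ within a period and $\vh(\rho'_0)\ge b_0$. Combining it with \eqref{eq:ledgerloss} at the start of the first period gives $U_0-W_0\le(2\kappa+12)\eta$, which proves the bound on the loss. At a general step it gives
\begin{equation}\label{eq:ledgershort}
U_i-W_i\le(4\kappa+22)\eta+\frac2\kappa\max_{t<m}Z_t .
\end{equation}

\emph{Step 3: the size of the ledger.} Let $\tau_0$ be the first step with $c_t\ge3\epsilon$, or $m-1$ if there is none. Then $Z_t\le(3\kappa+2)\eta$ for $t\le\tau_0$, and every later switch in the period has $G_t\ge2\eta$.

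Let $\tau_k$ be the first switch or renewal after $\tau_{k-1}$ in the period, or $m-1$ if there is none. Put $X_k=0$ if $\tau_k=\tau_{k-1}$, and otherwise
\[
X_k=\sum_{\tau_{k-1}<t\le\tau_k}\xi_t\ -\ 2\eta\cdot\mathbf 1[\text{the rule switches at }\tau_k].
\]
The plan is kept strictly between these times, so the sum equals $\bar e_{\tau_k}-e_{\tau_{k-1}}$. It lies in $[-2\eta,2\eta]$, and its mean given $\F_{\tau_{k-1}}$ is zero. Thus $X_k\in[-4\eta,2\eta]$, its conditional mean is nonpositive, and it can be positive only if $\tau_k$ is a renewal or the last step.

A renewal comes $h$ steps after the previous adoption of a plan. Also, $\gamma^{m-1}>1/2$ implies $(m-1)/h\le N\ln2$. So at most $1+N\ln2\le2N$ of the $X_k$ are positive.

Let $D=\max_{i\le j}\sum_{i<k\le j}X_k\ge0$. For $t>\tau_0$, $Z_t$ is at most $Z_{\tau_0}$ plus the largest sum of $\gamma^l\Delta_l$ over an interval of steps after $\tau_0$. These terms vanish except at the $\tau_k$. By \eqref{eq:ledger}, each such sum is at most $2\eta+D$. Hence $\max_tZ_t\le(3\kappa+4)\eta+D$, and \eqref{eq:ledgershort} becomes
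\[
U_i-W_i\le(4\kappa+36)\eta+2D/\kappa .
\]
We always have $D\le4N\eta$. With deterministic transitions, $\xi_t=0$ and so $D=0$. It remains to show that $\E D\le20\sqrt N\eta$.

Let $X_k^\pm$ be the positive and negative parts of $X_k$, and let $\mu_k^\pm=\E[X_k^\pm\mid\F_{\tau_{k-1}}]$, so that $\mu_k^+\le\mu_k^-$. Define $Y_k=X_k^+-(\mu_k^+/\mu_k^-)X_k^-$, with $0/0=0$. The $Y_k$ are martingale differences with $Y_k\ge X_k$, and
\[
\E[Y_k^2\mid\F_{\tau_{k-1}}]\le2\eta\mu_k^++4\eta\mu_k^+\le12\eta^2\Pr(X_k>0\mid\F_{\tau_{k-1}}).
\]
Therefore $\sum_k\E Y_k^2\le24N\eta^2$. Since $D\le2\max_j|Y_1+\dots+Y_j|$, Doob's $L^2$ maximal inequality gives $\E D\le4\sqrt{24N}\,\eta\le20\sqrt N\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In all instances below, $u\equiv0$, so $\epsilon=\lVert V^\pi\rVert_\infty$. Rewards are zero unless specified, the sink is absorbing, and all actions have the same effect except where a choice is described.

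\emph{Part (a).} At the start state $s$, the action of $\pi$ leads along a chain $y_1,\dots,y_h$. A second action pays $g>0$ and leads along a chain $z_1,\dots,z_h$. The rewards and successors of $y_h$ and $z_h$ are not visible from $s$.

If both chains end in the sink, then $\epsilon=0$ and $U_0=g$. A rule with finite mean shortfall must therefore take the second action with probability one. Now give $y_h$ reward $1$ and $z_h$ reward $-1$. The view from $s$ is unchanged, $\epsilon=1$, and the loss is $2\gamma^h-g$. Letting $g\to0$ gives $\alpha\ge2$.

For a memoryless rule, let $z_h$ instead return to $s$ with reward $-1-\gamma^{h+1}$. Then $V^\pi(z_h)=-1$ and $\epsilon=1$ as before. The rule takes the second action every $h+1$ steps and loses $(2\gamma^h-g)/(1-\gamma^{h+1})$. Again let $g\to0$.

\emph{Parts (b) and (c): parameters.} By (a), both $\alpha$ and $\beta$ are at least $2$. Put $q=\gamma^{h+1}$ and $Q=1/(1-q)$. Since $1-q\le2(1-\gamma^h)$, we have $Q\ge N/2$. Take $K=1$ for (b), and $K=\lceil\sqrt{6Q}\,\rceil\le4\sqrt Q$ for (c). Both claims follow from
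\begin{equation}\label{eq:target}
\alpha\beta\ge\frac{Q}{90K}.
\end{equation}
If $q/(1-q)\le8\beta K$, then $Q\le9\beta K$ and \eqref{eq:target} holds. So assume that $q/(1-q)>8\beta K$, which implies $\gamma>16/17$. Let $n$ be the least integer with $\Lambda:=q+\dots+q^n\ge8\beta K$, so that $\Lambda\le8\beta K+1$. Let $J$ be the least integer with $q^{J(n+1)}\le1/2$, so that $(J-1)(n+1)\le Q\ln2$. Let $g=4\beta$.

\emph{The instances.} A \emph{block} starts at a junction, which moves uniformly at random to one of $2K$ lanes. Each lane is a chain of $h$ states that leads to the block's exit, so a block takes $h+1$ steps. The last state of a lane has reward $\gamma^{-h}$ if the lane is \emph{good}, and $-\gamma^{-h}$ if it is \emph{bad}. This reward is at depth $h$ from the junction, so it is seen only if the lane is entered. A block is \emph{fair} if $K$ of its lanes are bad and \emph{biased} if $K+1$ are. Its expected discounted reward from the junction is $0$ or $-1/K$, respectively.

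The MDP has $J$ stages followed by the sink. Stage $i\in\{0,\dots,J-1\}$ begins with an \emph{offer}. The base policy refuses the offer and reaches the next stage along a chain of $(n+1)(h+1)$ steps. Accepting pays $g$ and leads in $h+1$ steps to a series of $n$ blocks, the last of which exits to the next stage. Whatever the rule does, it meets offer $i$ at time $t_i=i(n+1)(h+1)$. Also, $V^\pi=0$ at every offer.

In a \emph{biased instance}, all blocks are biased. Accepting an offer then has advantage $g-\Lambda/K\le-4\beta$ over $\pi$. Moreover, $\lVert V^\pi\rVert_\infty\le\gamma^{-h}+\Lambda/(qK)$, so
\[
\eta\le1+\frac{8\beta+1}{\gamma}\le10\beta .
\]

In an \emph{$i$-fair instance}, the blocks before offer $i$ are fair, offer $i$ pays $g$, and every later reward is zero. Here $\eta\le1$. At time $t_i$ we have $U_{t_i}=g$, and $W_{t_i}$ is $g$ times the conditional probability of accepting. Thus a worst-case shortfall of $\beta$ forces acceptance with probability at least $3/4$ after every possible history. A mean shortfall of $\beta$ forces acceptance with overall probability at least $3/4$.

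\emph{The rule accepts in biased instances too.} Up to and including time $t_i$, the observations in a biased instance and an $i$-fair instance can differ only in the types of the lanes entered.

For (b), both lanes of every biased block are bad. Given a history up to $t_i$, choose an $i$-fair instance in which the lanes entered along that history are bad. The history has positive probability there and produces the same observations. So the rule accepts offer $i$ with probability at least $3/4$.

For (c), place the bad lanes uniformly at random and independently in each block, in both kinds of instance. Each block entered then reveals a uniform lane and an independent type. The type is bad with probability $1/2$ in the fair case and $(1+1/K)/2$ in the biased case. The Kullback--Leibler divergence of the second law from the first is at most their $\chi^2$-divergence, which is $1/K^2$. At most $Q\ln2$ blocks are entered before $t_i$. By Pinsker's inequality, the two acceptance probabilities differ by at most $\sqrt{Q\ln2/(2K^2)}\le1/4$.

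In both cases, each offer of a biased instance is accepted with probability at least $1/2$, averaged over the placements in case (c).

\emph{The loss.} The loss equals minus the expected discounted sum of the advantages of the actions taken. Only accepted offers contribute. Hence some biased instance has loss at least
\[
\frac12\cdot4\beta\sum_{i<J}q^{i(n+1)}\ \ge\ \frac{\beta}{1-q^{n+1}}\ =\ \frac{\beta Q}{1+\Lambda}\ \ge\ \frac{Q}{9K}.
\]
This loss is at most $\alpha\eta\le10\alpha\beta$, which proves \eqref{eq:target}.
\end{proof}

\end{document}
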